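\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\nmax}[1]{\lVert #1\rVert_{\max}}
\newcommand{\nf}[1]{\lVert #1\rVert_{\mathrm f}}
\newcommand{\npi}[1]{\lVert #1\rVert_{\pi}}
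\DeclareMathOperator{\supp}{supp}

\title{Near-Linearly Overparameterized Convolutional Networks with General Weights and Activations Contain Structured Strong Lottery Tickets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
According to the Strong Lottery Ticket Hypothesis (SLTH), pruning a large enough random network can replace training it. For structured pruning of convolutional networks, da Cunha, d'Amore and Natale proved the hypothesis with a width overhead of $d^5c^5$, up to logarithms, for target layers with $c$ filters of spatial size $d$. Their theorem needs Gaussian weights, the ReLU activation, and $1\times1$ kernels in every other layer.

In this paper we reduce the overhead at error $\eps$ to $d\min\{c,1/\eps\}$, up to logarithms, and relax all three hypotheses. Half of the layers may have any non-degenerate centred subgaussian weights, including binary ones. The activation may be ReLU, ELU, tanh, GELU or SiLU, among others, and the initialisation does not depend on $\eps$. For activations analytic at the origin, no $1\times1$ kernel is needed. For single-layer targets the width is optimal up to logarithms, and one logarithm suffices for ReLU but not for tanh. The main tool is a Random Subset-Sum theorem for vectors with dependent coordinates, which we apply in a space of polynomials.
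\end{abstract}

\section{Introduction}

Modern neural networks have many more parameters than they appear to need, and pruning is a standard way of removing the excess \citep{Hoefler21}. \citet{Frankle19} observed that sparse trainable subnetworks are already present at initialisation. Later experiments found subnetworks that are accurate with no training at all \citep{Ramanujan20}. The assertion that such subnetworks exist is the \emph{Strong Lottery Ticket Hypothesis} (SLTH).

Most proofs of the SLTH delete individual weights at arbitrary positions. Such sparsity is hard to turn into savings on ordinary hardware. \emph{Structured} pruning deletes whole filters or regular blocks, and leaves a smaller network of a standard form. It also offers far fewer choices, because one decision affects many weights.

The unstructured theory rests on the following result on the Random Subset-Sum Problem (RSSP).

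\begin{theorem}[\citealp{Lueker98}]\label{thm:lueker}
There is a constant $C$ with the following property. If $\eps\in(0,1/3)$ and $n\ge C\log(1/\eps)$, then with probability at least $1-\eps$ the subset sums of $n$ independent uniform samples from $[-1,1]$ come within $\eps$ of every point of $[-1,1]$.
\end{theorem}

Removing filters leads to subset sums of random vectors. \citet{daCunha23} proved a version of Theorem~\ref{thm:lueker} for Gaussian vectors multiplied by Gaussian scalars, and deduced a structured SLTH for Convolutional Neural Networks (CNNs) with polynomial overparameterization. They list the Gaussian weights, the ReLU, and the $1\times1$ kernels in alternate layers as limitations of their result.

A sharper bound for the same vectors would not remove these limitations. The ReLU is positively homogeneous, so a hidden $1\times1$ filter contributes a random vector times one of two fixed functions of the input. For another activation $\sigma$, a hidden filter contributes a random \emph{function} $x\mapsto\sigma(\ip vx)U$, and the nonlinear parts of the retained filters must cancel. The relevant vectors are then far from Gaussian, and their coordinates are strongly dependent.

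\subsection*{Contributions}

We keep the depth and the pruning operations of \citet{daCunha23}, and strengthen their theorem as follows.
\begin{itemize}
\item We prove the structured SLTH for a broad class of weight distributions and activations, with width polylogarithmic in $1/\eps$ (Theorem~\ref{thm:main}).
\item We reduce the width overhead from $d^5c^5$ to $d\min\{c,1/\eps\}$, up to logarithms. At fixed accuracy, the required widths depend only logarithmically on the numbers of filters of the target.
\item We remove the $1\times1$ hypothesis for activations analytic at the origin. For ReLU we remove it in every layer but the first.
\item We prove lower bounds for single-layer targets. They match the upper bound up to logarithms, and up to a constant for ReLU and small $\eps$. They also separate tanh from ReLU (Proposition~\ref{prop:lower}).
\item As a tool, we prove a multidimensional RSSP theorem with $O(M\log(M/\eps))$ vectors in dimension $M$, under assumptions on one-dimensional marginals only (Theorem~\ref{thm:mrss}).
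\end{itemize}

\section{Related Work}

\subsection{SLTH}
\citet{Malach20} proved the SLTH for dense ReLU networks with polynomial overhead, which \citet{Pensia20} and \citet{Orseau20} made logarithmic. \citet{daCunha22} treated CNNs with non-negative inputs. \citet{Burkholz22} treated general inputs and general activations. Her pruning is unstructured, and the range of the initial weights is chosen as a function of $\eps$, so that the activation is almost piecewise linear where it is used. From that work we take the condition on the one-sided slopes at the origin, and the pairing of positive and negative hidden filters. Our weight distributions are fixed, and we cancel the nonlinear terms instead. The idea of extracting a monomial from $\sigma(\ip vx)$ by differentiating in $v$ is classical; see \citet{Mhaskar96}.

\subsection{Structured pruning}
The closest work is \citet{daCunha23}. Its extended version has the best bound we know of in this setting, and we compare with it in Section~\ref{sec:comparison}. Removing neurons with no other mask is more restrictive. \citet{Malach20} related it to random features, and \citet{Ferre26} showed that a shallow ReLU network then needs width $\Omega(1/\eps)$ to approximate one ReLU neuron.

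\subsection{RSSP}
\citet{Borst23a} and \citet{Becchetti22} proved multidimensional RSSP results for independent coordinates by the second moment method. \citet{Borst23b} allow dependent coordinates, under an anti-concentration condition similar to \eqref{eq:spread} below, and use a number of vectors polynomial in the dimension. \citet{Turner20} found the sharp order of the smallest signed sum of Gaussian vectors.

We follow the Fourier approach of \citet{Kuperberg17}, \citet{Hoberg19}, \citet{Franks20} and \citet{Borst23b}. In place of a local Gaussian approximation, we compare the regions on which the Fourier transform has constant sign (Lemma~\ref{lem:cells}). We pass from signed sums to subset sums by modifying the binary rounding of \citet{LSV86}.

\section{Preliminaries and contribution}

We write $[n]=\{1,\dots,n\}$. The Euclidean norm is $\norm\cdot$, and $\norm\cdot_1$ and $\nmax\cdot$ are the entrywise $\ell_1$ and maximum norms. Logarithms are natural unless a base is shown.

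A kernel $K$ of shape $\sqrt d\times\sqrt d\times c\times c'$ has $c$ channels and $c'$ filters. Its spatial entries are indexed by a square $O\subset\Z^2$ of $d$ offsets with $0\in O$. For $X\in\R^{D\times D\times c}$, extended by zeros,
\[
(K*X)(u,t)=\sum_{o\in O}\sum_{s\in[c]}K(o,s,t)\,X(u-o,s),\qquad u\in[D]^2,\ t\in[c'].
\]
Put $\nf K=\max_t\norm{K(\cdot,\cdot,t)}_1\le\norm K_1$. Then $\nmax{K*X}\le\nf K\nmax X$. Removing a filter means setting it to zero.

\begin{definition}[Admissible weights]
A pair $(\nu,\mu)$ of probability distributions on $\R$ is \emph{admissible} if there are $r_0,b_0,\kappa_0>0$ such that
\begin{itemize}
\item $\nu$ dominates $b_0$ times Lebesgue measure on $[-r_0,r_0]$;
\item $\mu$ is not a point mass, and $\int e^{tu}\,d\mu(u)\le e^{\kappa_0t^2}$ for all $t\in\R$ (so $\mu$ has mean zero).
\end{itemize}
\end{definition}

Centred Gaussian, truncated Gaussian and uniform distributions can serve in both roles. The distribution $\mu$ can also be binary or ternary.

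\begin{definition}[Admissible activation]
A function $\sigma\colon\R\to\R$ is \emph{admissible} if it is $\lambda$-Lipschitz for some $\lambda\ge1$, if $\sigma(0)=0$, and if there are $\rho>0$ and power series $\sigma_+,\sigma_-$, absolutely convergent on $[-\rho,\rho]$, such that
\[
\sigma=\sigma_+\text{ on }[0,\rho],\qquad \sigma=\sigma_-\text{ on }[-\rho,0],\qquad s_0:=\sigma_+'(0)+\sigma_-'(0)\ne0.
\]
We call $\sigma_\pm$ the \emph{branches} of $\sigma$. If they coincide, $\sigma$ is \emph{analytic at the origin}.
\end{definition}

ReLU, leaky ReLU, ReLU6, hard-tanh and hard-swish have polynomial branches. Tanh, GELU, SiLU and Mish are analytic at the origin. ELU and softsign are admissible too.

The targets are the maps $f\colon[-1,1]^{D\times D\times c_0}\to\R^{D\times D\times c_\ell}$ of the form
\[
f(X)=K^{(\ell)}*\sigma\bigl(K^{(\ell-1)}*\cdots\sigma(K^{(1)}*X)\bigr),
\]
where $K^{(i)}$ has shape $\sqrt{d_i}\times\sqrt{d_i}\times c_{i-1}\times c_i$. Let $\cF$ be the class of those with $\norm{K^{(i)}}_1\le1/\lambda$ for all $i$. Let $\cF^*\supseteq\cF$ be the class of those with $\nf{K^{(i)}}\le1/\lambda$ for all $i$. The random network is
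\[
N_0(X)=U^{(\ell)}*\sigma\bigl(V^{(\ell)}*\cdots\sigma(U^{(1)}*\sigma(V^{(1)}*X))\bigr).
\]
Here $V^{(i)}$ has shape $\sqrt{p_i}\times\sqrt{p_i}\times c_{i-1}\times w_i$ and entries drawn from $\nu$, while $U^{(i)}$ has shape $\sqrt{d_i}\times\sqrt{d_i}\times w_i\times c_i$ and entries drawn from $\mu$. All entries are independent.

\begin{definition}[Structured subnetworks]
Given integers $1\le\bar c_i\le c_i$, put $n_i=\lfloor w_i/\bar c_{i-1}\rfloor$. The \emph{channel-blocked mask} keeps channel $s$ of filter $k$ of $V^{(i)}$ exactly when $\lceil k/n_i\rceil=s\le\bar c_{i-1}$. The class $\cG$ consists of the networks obtained from $N_0$ by applying these masks and then removing whole filters.
\end{definition}

These are the masks of \citet{daCunha23}, placed on the first $\bar c_{i-1}$ channels. They do not depend on the target. We can now state the main theorem.

\begin{theorem}[Structured SLTH]\label{thm:main}
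Let $(\nu,\mu)$ and $\sigma$ be admissible, and let $p\ge1$. There is a constant $C=C(\nu,\mu,\sigma,p)$ for which the following holds. Let $\eps\in(0,1/2]$. For each $i\in[\ell]$ assume that $p_i\le p$ and that at least one of these conditions holds:
\[
\text{(a) }p_i=1;\qquad\text{(b) $\sigma$ is analytic at the origin};\qquad\text{(c) $\sigma\ge0$ and $i\ge2$}.
\]
Let $\gamma_i=1$ if $\sigma$ has polynomial branches, and $\gamma_i=3p_i+1$ otherwise. Put $\bar c_0=c_0$ and $\bar c_i=\min\{c_i,\lceil2/\eps\rceil\}$ for $i\in[\ell]$. If
\begin{equation}\label{eq:width}
w_i\ \ge\ C\,d_i\,\bar c_{i-1}\,\bar c_i\,\log^{\gamma_i}\frac{d_ic_{i-1}c_i\ell}{\eps}\qquad\text{for all }i\in[\ell],
\end{equation}
then, with probability at least $1-\eps$,
\[
\sup_{f\in\cF}\ \min_{g\in\cG}\ \sup_{X\in[-1,1]^{D\times D\times c_0}}\nmax{f(X)-g(X)}\le\eps.
\]
The same holds for $\cF^*$ if we take $\bar c_i=c_i$ for all $i$.
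\end{theorem}

There is little room to improve \eqref{eq:width}.

\begin{proposition}[Lower bounds]\label{prop:lower}
Let $\ell=\lambda=1$.
\begin{enumerate}
\item Let $\eps\le1/8$, $D\ge\sqrt{d_1}$ and $k=\min\{c_1,\lfloor1/(8\eps)\rfloor\}$. Suppose that, for some values of the weights, every $f\in\cF$ is within uniform distance $\eps$ of some $g\in\cG$. Then $w_1\ge d_1c_0k\log_2\frac1{4k\eps}$.
\item Let $\sigma=\tanh$, $\nu=\mu=\mathcal N(0,1)$ and $D=d_1=p_1=c_0=c_1=1$. If
\[
w_1\le\frac{\log^2(1/\eps)}{100\log\log(1/\eps)},
\]
then, with probability tending to $1$ as $\eps\to0$, no $g\in\cG$ is within uniform distance $\eps$ of $f(x)=x$.
\end{enumerate}
\end{proposition}

Since $k\ge\bar c_1/48$, the first part matches \eqref{eq:width} up to the logarithmic factor. It matches up to a constant when $\sigma$ has polynomial branches and $\eps\le(8d_1c_0c_1)^{-2}$. The second part shows that no exponent $\gamma_i<2$ works for tanh.

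The proof of Theorem~\ref{thm:main} uses subset sums of the following vectors.

\begin{definition}[Regular vector]
Let $\kappa\ge1$. A random vector $X\in\R^M$ is \emph{$\kappa$-regular} if, for all $\theta\in\R^M$,
\[
\E e^{\ip\theta X}\le e^{\kappa\norm\theta^2}\qquad\text{and}\qquad\bigl|\E e^{\ii\ip\theta X}\bigr|\le e^{-\min\{1,\norm\theta^2\}/\kappa}.
\]
\end{definition}

\begin{theorem}[Multidimensional RSSP for regular vectors]\label{thm:mrss}
For every $\kappa\ge1$ there are $C,a>0$ with the following property. Let $\eps\in(0,1/2]$, and let $X_1,\dots,X_n\in\R^M$ be independent and $\kappa$-regular, with $n\ge CM\log(M/\eps)$. With probability at least $1-e^{-an}$, for every $z$ with $\norm z\le an$ there is $S\subseteq[n]$ such that $\norm{z-\sum_{k\in S}X_k}\le\eps$.
\end{theorem}

\subsection{Comparison with the previous bound}\label{sec:comparison}

Theorem 3.1 in the extended version of \citet{daCunha23} concerns the case $\nu=\mu=\mathcal N(0,1)$, $\sigma=\mathrm{ReLU}$ and $p_i=1$, for the same class $\cF$. Their width $2n_ic_{i-1}$ is our $w_i$. Writing $L=\log(d_ic_{i-1}c_i\ell/\eps)$, the sufficient widths are as follows, up to constants.
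\begin{center}
\begin{tabular}{lllll}
\hline
 & Weights & Activation & Size $p_i$ & Width $w_i$\\
\hline
\citet{daCunha23} & Gaussian & ReLU & $1$ & $d_i^5c_{i-1}c_i^5L^2$\\
Theorem~\ref{thm:main} & admissible & ReLU & $\le p$, with $p_1=1$ & $d_i\bar c_{i-1}\bar c_iL$\\
Theorem~\ref{thm:main} & admissible & admissible & $1$ & $d_i\bar c_{i-1}\bar c_iL^4$\\
Theorem~\ref{thm:main} & admissible & analytic at $0$ & $\le p$ & $d_i\bar c_{i-1}\bar c_iL^{3p+1}$\\
\hline
\end{tabular}
\end{center}

Their subset-sum theorem uses $O(M^4\log(M/\eps))$ vectors of the form $Z\cdot(Z_1,\dots,Z_M)$, with independent standard Gaussian factors, and they conjecture an almost linear bound. Conditioned on $|Z|\in[1,2]$, such a vector is $2$-regular. A constant fraction of the sample satisfies this condition with exponentially high probability, so the conjectured bound is a special case of Theorem~\ref{thm:mrss}.

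\section{Analysis}

We first prove Theorem~\ref{thm:mrss}, then Theorem~\ref{thm:main}, and finally the lower bounds. The standard facts we use are stated in Appendix~\ref{app:tools}.

\subsection{Multidimensional Random Subset Sum for regular vectors}

After discarding a few vectors, we show that \emph{every} large subfamily has a very small signed sum. This lets us round a fractional solution to a subset. We write $\npi t$ for the distance from $t$ to $\pi\Z$, and recall that $|\cos t|\le e^{-\npi t^2/2}$.

We begin with two deterministic lemmas. For a finite family $(y_k)_{k\in T}$ in $\R^M$ and $j\in\Z^T$, put
\[
\Phi(\theta)=\prod_{k\in T}\cos\ip\theta{y_k},\qquad
\Omega_j=\bigl\{\theta:\ |\ip\theta{y_k}-\pi j_k|<\pi/2\text{ for all }k\in T\bigr\}.
\]
The \emph{cells} $\Omega_j$ are convex and disjoint. The function $\Phi$ vanishes outside their union and is positive on $\Omega_0$.

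\begin{lemma}[Cell comparison]\label{lem:cells}
Let $\omega\colon\R^M\to[0,\infty)$ be even, log-concave and integrable. Let $\Phi_j$ be the supremum of $|\Phi|$ on $\Omega_j\cap\{\omega>0\}$, or $0$ if this set is empty. Then
\[
\int_{\Omega_j}|\Phi|\,\omega\ \le\ \Phi_j\int_{\Omega_0}\Phi\,\omega.
\]
\end{lemma}
\begin{proof}
Put $F_j=|\Phi|\,\omega\,\mathbf 1_{\Omega_j}$, and suppose $F_j(\theta)F_j(\theta')>0$. Then $(\theta+\theta')/2\in\Omega_j\cap\{\omega>0\}$ and $(\theta-\theta')/2\in\Omega_0$. For $u,u'\in(-\pi/2,\pi/2)$,
\[
0<\cos u\cos u'=\cos^2\frac{u-u'}2-\sin^2\frac{u+u'}2\le\cos^2\frac{u-u'}2\,\cos^2\frac{u+u'}2.
\]
Apply this to $u=\ip\theta{y_k}-\pi j_k$ and $u'=\ip{\theta'}{y_k}-\pi j_k$, and multiply over $k$. Since also $\omega(\theta)\omega(\theta')=\omega(\theta)\omega(-\theta')\le\omega((\theta-\theta')/2)^2$, we get
\[
\sqrt{F_j(\theta)F_j(\theta')}\le\Phi_j\,F_0\bigl((\theta-\theta')/2\bigr).
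\]
This holds trivially when the left side is zero. Now apply the Pr\'ekopa--Leindler inequality (Lemma~\ref{lem:PL}) to $F_j$, its reflection $\theta\mapsto F_j(-\theta)$, and $\Phi_jF_0$.
\end{proof}

The rounding of \citet{LSV86} needs small signed sums for all subfamilies. Small random subfamilies do not have them, so we arrange to use only large ones.

\begin{lemma}[Rounding]\label{lem:round}
Let $(y_k)_{k\in I}$ be a finite family of vectors. Suppose that every $T\subseteq I$ with $|T|\ge|I|/16$ has signs $\xi\in\{\pm1\}^T$ with $\norm{\sum_{k\in T}\xi_ky_k}\le\Delta$. Then for every $x\in[1/4,3/4]^I$ there is $S\subseteq I$ with $\norm{\sum_{k\in I}x_ky_k-\sum_{k\in S}y_k}\le2\Delta$.
\end{lemma}
\begin{proof}
The set of $x$ satisfying the conclusion is closed, so we may assume $x\in2^{-q}\Z^I$ with $q\ge4$. An \emph{$h$-move on $T$} adds $h\xi$ or $-h\xi$ to the coordinates in $T$, where $\xi$ is the signing of $T$. It changes $\sum_kx_ky_k$ by at most $h\Delta$.

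We process the levels $h=2^{-q},\dots,1/4,1/2$ in this order. On entering level $h$ we have $x\in h\Z^I$. Let $T_h$ denote the current set of $k$ with $x_k/h$ odd.
\begin{enumerate}
\item If $h\le1/16$ and $|T_h|<|I|/2$, make an $h$-move on $I$. This replaces $T_h$ by its complement.
\item Make an $h$-move on $T_h$, after which $x\in2h\Z^I$. For each $k\in T_h$, exactly one of $x_k\pm h$ is an odd multiple of $2h$. Choose between $\xi$ and $-\xi$ so that at least half of these coordinates become odd multiples of $2h$.
\end{enumerate}
In step 2 we have $|T_h|\ge|I|/2$ for $h\le1/16$. At the last three levels the sizes are therefore at least $|I|/4$, $|I|/8$ and $|I|/16$. So every move is available.

The levels $h\le1/16$ change each coordinate by at most $1/4$ in total. Each later move changes odd multiples of $h$ by $h$. Hence $x$ stays in $[0,1]^I$ and ends in $\{0,1\}^I$. The total error is at most $\sum_h2h\Delta\le2\Delta$.
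\end{proof}

We now turn to random vectors. Fix $\tau=2^{-12}$. Call $Y$ \emph{$\kappa$-spread} if, for all $\theta\ne0$, we have $\E e^{\ip\theta Y}\le e^{\kappa\norm\theta^2}$ and
\begin{equation}\label{eq:spread}
\Pr\bigl[\npi{\ip\theta Y}\le2\tau\min\{1,\norm\theta\}\bigr]\le1/128.
\end{equation}

\begin{lemma}\label{lem:spread}
A sum $Y$ of $\lceil7\kappa\rceil$ independent $\kappa$-regular vectors is $8\kappa^2$-spread.
\end{lemma}
\begin{proof}
The moment bound is immediate. Put $t=\min\{1,\norm\theta\}$ and $N=\lfloor1/(2\tau t)\rfloor\ge1/(4\tau t)$. The normalised Fej\'er kernel
\[
\Bigl(\frac{\sin Nx}{N\sin x}\Bigr)^2=\frac1N\sum_{|h|<N}\Bigl(1-\frac{|h|}N\Bigr)e^{2\ii hx}
\]
is non-negative, and is at least $\sin^21>1/2$ when $\npi x\le1/N$. Regularity gives $|\E e^{2\ii h\ip\theta Y}|\le e^{-7}+e^{-28h^2t^2}$, and $\sum_{h\in\Z}e^{-28h^2t^2}\le2/t$. So the probability in \eqref{eq:spread} is at most $4e^{-7}+4/(Nt)\le4e^{-7}+16\tau\le1/128$.
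\end{proof}

In the next two lemmas, $Y_1,\dots,Y_n$ are independent and $\kappa$-spread with $\kappa\ge1$, and $Y$ is the matrix with these columns. We assume $n\ge CM\log(M/\eps)$ with $C=C(\kappa)$ large. Since $\log(n/\eps)=\log(n/M)+\log(M/\eps)$,
\begin{equation}\label{eq:small}
M\log(n/\eps)/n\quad\text{is as small as we wish when $C$ is large.}
\end{equation}
Set
\[
C_1=20\sqrt\kappa,\quad B=C_1\sqrt n,\quad\Theta=9n/\eps,\quad a_1=\tau^2/128,\quad\zeta=a_1/5,\quad H_b=\log(en/b).
\]
Choose $\alpha,\beta\in(0,1/4]$, depending only on $\kappa$, such that
\[
x\log^2(e/x)\le\zeta/(160\kappa)\ \text{ for }0<x\le\alpha,\qquad\beta+C_1\sqrt\beta\le\tau/8.
\]

\begin{lemma}[Typical samples]\label{lem:typical}
For some $a=a(\kappa)>0$, the following hold with probability at least $1-e^{-an}$.
\begin{enumerate}
\item[(i)] $\norm Y_{\mathrm{op}}\le B$ and $\norm{\sum_kY_k}\le\beta n$.
\item[(ii)] Whenever $1/B\le\norm\theta\le\Theta$, all but at most $n/64$ indices $k$ satisfy $\npi{\ip\theta{Y_k}}\ge\tau\min\{1,\norm\theta\}$.
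\item[(iii)] There is $I\subseteq[n]$ with $|I|\ge(1-\beta)n$ such that every $j\in\Z^n$ supported on $I$ with $b=\norm j^2\in[1,\alpha n]$ satisfies $\norm{Yj}^2\le\zeta bn/H_b$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a fixed unit vector $u\in\R^n$, Lemma~\ref{lem:net} gives
\begin{equation}\label{eq:tail}
\Pr[\norm{Yu}>t]\le5^Me^{-t^2/(16\kappa)}.
\end{equation}

(i) Using a $1/2$-net of the unit sphere of $\R^n$, the first bound fails with probability at most $5^{n+M}e^{-B^2/(64\kappa)}\le e^{-n}$. The second fails with probability at most $5^Me^{-\beta^2n/(16\kappa)}$, which is exponentially small in $n$ by \eqref{eq:small}.

(ii) Put $t(\theta)=\min\{1,\norm\theta\}$ and $\delta=\tau/(2B^2)$. The shell $1/B\le\norm\theta\le\Theta$ has a $\delta$-net of size $\exp(O(M\log(n/\eps)))$. Fix a net point $\theta'$. By \eqref{eq:spread} and Hoeffding's inequality, with probability at least $1-e^{-n/8192}$, all but at most $n/64$ indices satisfy $\npi{\ip{\theta'}{Y_k}}>2\tau t(\theta')$. By \eqref{eq:small} we can take a union bound over the net. If (i) holds and $\theta$ is a point of the shell within $\delta$ of $\theta'$, the same indices satisfy
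\[
\npi{\ip\theta{Y_k}}\ge2\tau t(\theta)-2\tau\delta-\delta B\ge2\tau t(\theta)-\tau/B\ge\tau t(\theta).
\]

(iii) Call $j\in\Z^n$ \emph{bad} if $b=\norm j^2\in[1,\alpha n]$ and $\norm{Yj}^2>\zeta bn/H_b$. For such $b$, the quantity $\zeta n/(32\kappa H_b)$ is at least $2M$ by \eqref{eq:small}, and at least $5bH_b$ by the choice of $\alpha$. Hence \eqref{eq:tail} gives $\Pr[j\text{ is bad}]\le e^{-5bH_b}$. Since $\norm j_1\le\norm j^2$ for integer vectors,
\begin{equation}\label{eq:count}
\#\{j\in\Z^n:\norm j^2=b\}\le2^b\binom{n+b}b\le(4en/b)^b\le e^{3bH_b}.
\end{equation}
Thus the numbers $q_j=e^{|\supp j|}\Pr[j\text{ is bad}]$ satisfy $\sum_jq_j\le\sum_{b\ge1}e^{-b}<1$.

Take a maximal family of bad vectors with pairwise disjoint supports, and let $Z$ be the union of the supports. Vectors with disjoint supports are bad independently. Summing over all possible families gives $\E e^{|Z|}\le\prod_j(1+q_j)\le e$. So $|Z|\le\beta n$ except with probability $e^{1-\beta n}$. By maximality, $I=[n]\setminus Z$ supports no bad vector.
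\end{proof}

\begin{lemma}[Balancing all large subfamilies]\label{lem:balance}
Suppose that (i)--(iii) hold. Then every $T\subseteq I$ with $|T|\ge n/32$ has signs $\xi$ with $\norm{\sum_{k\in T}\xi_kY_k}\le\eps/2$.
\end{lemma}
\begin{proof}
Form $\Phi$ and the cells from $(Y_k)_{k\in T}$. Let $s=\eps/(3\sqrt n)$, let $\phi$ be the density of $\mathcal N(0,s^{-2}\mathrm{Id})$, and let $\omega=\phi\,\mathbf 1_{\{\norm\theta\le\Theta\}}$. For uniformly random signs,
\begin{equation}\label{eq:fourier}
\E_\xi\exp\Bigl(-\frac1{2s^2}\Bigl\lVert\sum_{k\in T}\xi_kY_k\Bigr\rVert^2\Bigr)=\int\Phi\,\phi.
\end{equation}
Moreover $\int(\phi-\omega)=\Pr[\chi^2_M>9n]\le2^{M/2}e^{-9n/4}\le e^{-n}$.

\emph{The central cell.} Put $W=\int_{\Omega_0}\Phi\,\omega$. If $\norm\theta\le1/B$, then $\sum_k\ip\theta{Y_k}^2\le1$, so $\theta\in\Omega_0$ and $\Phi(\theta)\ge1/2$. Integrating over the cube inscribed in this ball gives
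\begin{equation}\label{eq:W}
W\ge\frac12\Bigl(\frac s{3B\sqrt M}\Bigr)^M=\exp\bigl(-O(M\log(n/\eps))\bigr).
\end{equation}

\emph{The other cells.} Let $j\ne0$, $b=\norm j^2$, and $\theta\in\Omega_j$ with $\norm\theta\le\Theta$. For each $k\in T$ we have $j_k\ip\theta{Y_k}\ge\pi j_k^2-\pi|j_k|/2\ge j_k^2$. Summing over $k$ gives
\begin{equation}\label{eq:far}
\norm\theta\ge b/\norm{Yj}\ge\sqrt b/B.
\end{equation}
So (ii) applies to $\theta$, and at least $n/64$ indices of $T$ satisfy its inequality. Therefore
\[
|\Phi(\theta)|\le\exp\bigl(-a_1n\min\{1,\norm\theta^2\}\bigr).
\]

If $b\le\alpha n$, then (iii) and \eqref{eq:far} give $\norm\theta^2\ge bH_b/(\zeta n)$. This lower bound is at most $1$ by the choice of $\alpha$, so $\Phi_j\le e^{-5bH_b}$. By Lemma~\ref{lem:cells} and \eqref{eq:count}, these cells together contribute at most $W\sum_{b\ge1}e^{-2b}\le W/4$ to $\int|\Phi|\,\omega$.

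If $b>\alpha n$, then \eqref{eq:far} gives $|\Phi(\theta)|\le e^{-a_2n}$, where $a_2=a_1\alpha/C_1^2<1$. These cells together contribute at most $e^{-a_2n}$.

By \eqref{eq:small} and \eqref{eq:W} we have $W\ge8e^{-a_2n}$. Hence
\[
\int\Phi\,\phi\ge\tfrac34W-e^{-a_2n}-e^{-n}\ge e^{-n}.
\]
By \eqref{eq:fourier}, some signed sum has norm at most $s\sqrt{2n}\le\eps/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mrss}]
Add up the vectors in disjoint groups of $\lceil7\kappa\rceil$, ignoring any left over. By Lemma~\ref{lem:spread}, and after adjusting the constants, it suffices to prove the theorem for spread vectors $Y_1,\dots,Y_n$. Assume that (i)--(iii) hold.

By (ii), every unit vector $u$ satisfies $\sum_{k\in I}|\ip u{Y_k}|\ge\tau n/2$. Comparing support functions, the convex set
\[
\Bigl\{\sum_{k\in I}x_kY_k:\ x\in[1/4,3/4]^I\Bigr\}
\]
contains the ball of radius $\tau n/8$ around $\frac12\sum_{k\in I}Y_k$. By (i), this centre has norm at most $\frac12(\beta n+B\sqrt{\beta n})\le\tau n/16$. So the set contains every $z$ with $\norm z\le\tau n/16$. Since $|I|/16\ge n/32$, Lemmas~\ref{lem:balance} and~\ref{lem:round} give a subset sum within $\eps$ of each such $z$.
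\end{proof}

\subsection{Proving the SLTH for structured pruning}

From now on, constants may depend on $\nu,\mu,\sigma$ and $p$, and on nothing else. After masking, a hidden filter is a pair $(v,U)\in\R^p\times\R^m$ of incoming and outgoing weights. We look for a set $S$ of hidden filters for which the map $h\mapsto\sum_{k\in S}h(v_k)U_k$ approximates $h\mapsto\Gamma\nabla h(0)$ on all polynomials $h$ of moderate degree with $h(0)=0$. Taking for $h$ a Taylor polynomial of $v\mapsto\sigma(\ip vx)$ then produces a linear function of $x$.

\subsubsection*{Regular vectors in a space of polynomials}

We group the hidden filters into bundles that sample a cube evenly. Let $J\ge1$ be an integer and $N=AJ^2$, where $A$ is a large integer constant. Divide $[0,1]^p$ into a family $\cQ$ of $N^p$ closed cubes of side $1/N$. Let $\cH$ be the space of polynomial maps $P\colon\R^p\to\R^m$ of total degree at most $J$ with $P(0)=0$, with the Euclidean structure
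\[
\norm P_\cH^2=N^p\int_{[0,1]^p}\norm P^2.
\]
Its dimension is at most $m(2J)^p$. Lemma~\ref{lem:sampling} gives
\begin{equation}\label{eq:sampling}
\sum_{Q\in\cQ}\sup_Q\norm P^2\le4^p\norm P_\cH^2.
\end{equation}
A \emph{bundle} consists of independent random variables $(y_Q,U_Q)_{Q\in\cQ}$, with $y_Q$ uniform on $Q$ and $U_Q\sim\mu^{\otimes m}$. It defines a random vector $X\in\cH$ by
\[
\ip PX_\cH=\sum_{Q\in\cQ}\ip{P(y_Q)}{U_Q}\qquad(P\in\cH).
\]

\begin{lemma}[Bundles are regular]\label{lem:bundle}
For a suitable $A=A(\mu,p)$, the vector $X$ is $\kappa$-regular with $\kappa=\kappa(\mu,p)$. In particular, $\kappa$ does not depend on $m$ or $J$.
\end{lemma}
\begin{proof}
Conditioning on the $y_Q$ and using \eqref{eq:sampling} gives $\E e^{\ip PX_\cH}\le\exp(4^p\kappa_0\norm P_\cH^2)$. It remains to bound $\prod_Q|\chi_Q|$, where $\chi_Q=\E e^{\ii\ip{P(y_Q)}{U_Q}}$.

Let $U\sim\mu^{\otimes m}$, and let $\varsigma^2>0$ be the variance of $\mu$. There are $t_0,a_3,q>0$, depending only on $\mu$, such that
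\[
|\E e^{\ii\ip zU}|\le1-a_3\norm z^2\ \text{ if }\norm z\le t_0,\qquad\Pr\bigl[|\ip zU|\ge q\norm z\bigr]\ge q\ \text{ for all }z.
\]
The first bound follows by expanding the characteristic function of $\mu$ at $0$ and multiplying over coordinates. The second is the Paley--Zygmund inequality, since $\E\ip zU^2=\varsigma^2\norm z^2$ and $\E\ip zU^4=O(\norm z^4)$. In particular,
\begin{equation}\label{eq:chi}
|\chi_Q|\le\exp\bigl(-a_3\E\norm{P(y_Q)}^2\bigr)\qquad\text{if }\sup_Q\norm P\le t_0.
\end{equation}
If $\norm P\le t_0$ on all of $[0,1]^p$, then $\prod_Q|\chi_Q|\le\exp(-a_3\norm P_\cH^2)$, as required.

Otherwise, it is enough to find one cube for which $|\chi_Q|$ is at most a constant smaller than $1$. Put $G=\max_{l\in[p]}\sup_{[0,1]^p}\norm{\partial_lP}$.

\emph{Case 1: $G\le t_0N/(4p)$.} Since $P(0)=0$, there is a point of $[0,1]^p$ at which $\norm P=t_0/2$. On a cube $Q$ containing it, $\norm P$ stays in $[t_0/4,3t_0/4]$. By \eqref{eq:chi}, $|\chi_Q|\le e^{-a_3t_0^2/16}$.

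\emph{Case 2: $G>t_0N/(4p)$.} Choose $l$ and $Q$ such that $\norm{\partial_lP}$ attains the value $G$ in $Q$. By Markov's polynomial inequality (Lemma~\ref{lem:markov}), all second partial derivatives of $P$ have norm at most $C_{\mathrm M}NG/A$. For large $A$ it follows that $\norm{\partial_lP}\ge G/2$ throughout $Q$.

Fix all coordinates of $y\in Q$ except $t=y_l$, which ranges over an interval of length $1/N$, and put $\psi(t)=\ip{P(y)}U$. Let $G_0$ be the value of $|\psi'|$ at the left endpoint. Then
\[
\Pr[G_0\ge qG/2]\ge q\qquad\text{and}\qquad\E\int|\psi''|\le\varsigma C_{\mathrm M}G/A.
\]
If $A\ge8\varsigma C_{\mathrm M}/q^2$, then with probability at least $q/2$ over $U$ we have both $G_0\ge qG/2$ and $\int|\psi''|\le qG/4$. On this event $\psi$ is monotone, and $G_0/2\le|\psi'|\le3G_0/2$. For uniform $t$, the variable $\psi(t)$ then has density at least $2N/(3G_0)$ on an interval of length $G_0/(2N)\ge qt_0/(16p)$. Its law therefore dominates one third of the uniform law on that interval, and
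\[
|\E_te^{\ii\psi(t)}|\le\frac23+\frac13\sup_{u\ge qt_0/(32p)}\frac{|\sin u|}u=:1-a_4<1.
\]
Averaging over $U$ and the other coordinates gives $|\chi_Q|\le1-qa_4/2$.
\end{proof}

\subsubsection*{Approximating a single linear map}

Let $\cX_p=[-2,2]^p$ if $\sigma$ is analytic at the origin, and $\cX_p=[0,2]^p\cup[-2,0]^p$ otherwise. Note that $\cX_1=[-2,2]$ in both cases. Let $\gamma=1$ if $\sigma$ has polynomial branches, and $\gamma=3p+1$ otherwise.

\begin{lemma}[Pruning one block]\label{lem:block}
There is a constant $C$ with the following property. Let $L\ge\log(3m)$ and $n\ge CmL^\gamma$. Let $v_k\sim\nu^{\otimes p}$ and $U_k\sim\mu^{\otimes m}$, for $k\in[n]$, be independent. With probability at least $1-e^{-mL}$, for every $\Gamma\in[-1,1]^{m\times p}$ there is $S\subseteq[n]$ with
\[
\sup_{x\in\cX_p}\Bigl\lVert\sum_{k\in S}\sigma(\ip{v_k}x)\,U_k-\Gamma x\Bigr\rVert_{\max}\le e^{-L}.
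\]
\end{lemma}
\begin{proof}
Put $r=\min\{r_0,\rho/(4p)\}$. Let $C_\sigma\ge1$ bound $\sum_j|s_j|\rho^j$ for both branches $\sum_js_jt^j$. If the branches are polynomials, let $J$ be the larger of their degrees. Otherwise let $J=\lceil C_3L\rceil$. Put
\[
R=\lceil C_2mJ^p(J+L)\rceil,\qquad\eta=e^{-L}/(4C_\sigma N^{p/2}).
\]
We choose $C_2$ first, independently of $J$, then $C_3$, and then $C$. Note that $N^pR=O(mJ^{3p}(J+L))$, which is $O(mL^\gamma)$ once $C_3$ is fixed.

\emph{Forming bundles.} The law of $v_k$ dominates $b_0^p$ times Lebesgue measure on each of the cubes $\xi rQ$, where $\xi\in\{\pm1\}$ and $Q\in\cQ$. These cubes have disjoint interiors. We can therefore generate $v_k$ by first drawing a label. Each label $(\xi,Q)$ has probability $(b_0r/N)^p$, and given this label, $y_k=\xi v_k/r$ is uniform on $Q$. With the remaining probability $k$ has no label and is not used.

For large $C$, each label is expected to occur at least $2R$ times. By the Chernoff bound, all labels occur at least $R$ times, except with probability $2N^pe^{-R/4}$. Condition on such labels and use the first $R$ indices of each. This gives $R$ independent bundles for each sign $\xi$, made of $n'=2N^pR$ indices in all. Since $\int e^{|u|}\,d\mu(u)\le2e^{\kappa_0}$, except with probability $me^{-n'}$ we have
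\begin{equation}\label{eq:mass}
\sum_{k\text{ used}}|U_{k,t}|\le(\kappa_0+2)n'\qquad\text{for all }t\in[m].
\end{equation}

\emph{Solving two subset-sum problems.} Given $\Gamma$ and $\xi$, define $z_\xi\in\cH$ by
\[
\ip P{z_\xi}_\cH=\frac\xi{rs_0}\sum_{t\in[m]}\sum_{l\in[p]}\Gamma_{t,l}\,\partial_lP_t(0).
\]
By Lemma~\ref{lem:markov} and \eqref{eq:sampling}, $\norm{\partial_lP(0)}\le2^pC_{\mathrm M}J^2\norm P_\cH$. Hence $\norm{z_\xi}_\cH=O(\sqrt mJ^2)$. With $M=\dim\cH$, we also have $M\log(M/\eta)=O(mJ^p(J+L))$.

For large $C_2$, Lemma~\ref{lem:bundle} therefore lets us apply Theorem~\ref{thm:mrss} to the $R$ bundles of each sign, with accuracy $\eta$, and all the $z_\xi$ lie in its ball of targets. Except with probability $2e^{-aR}$, for all $\Gamma$ and $\xi$ there is a union $S_\xi$ of bundles of sign $\xi$ such that
\begin{equation}\label{eq:stencil}
\Bigl|\sum_{k\in S_\xi}\ip{P(y_k)}{U_k}-\ip P{z_\xi}_\cH\Bigr|\le\eta\norm P_\cH\qquad\text{for all }P\in\cH.
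\end{equation}
For large $C_2$, the three failure probabilities add up to at most $e^{-mL}$. Let $S=S_1\cup S_{-1}$.

\emph{Returning to the activation.} Fix $x\in\cX_p$. If $x\in[0,2]^p$, let $\sigma_{\xi,x}$ be the branch of sign $\xi$. Otherwise let it be the branch of sign $-\xi$. For all $y\in[0,1]^p$ we have $|r\ip yx|\le\rho/2$ and, by the definition of $\cX_p$,
\[
\sigma(\xi r\ip yx)=\sigma_{\xi,x}(\xi r\ip yx).
\]
Let $h_\xi(y)$ be the Taylor polynomial of degree $J$ of the right side. Then $h_\xi(0)=0$ and $\nabla h_\xi(0)=\xi r\sigma_{\xi,x}'(0)x$. On $[0,1]^p$ we have $|h_\xi|\le C_\sigma$, and the Taylor remainder is at most $C_\sigma2^{-J}$.

Fix $t\in[m]$. Apply \eqref{eq:stencil} to the map $P$ whose $t$-th coordinate is $h_\xi$ and whose other coordinates vanish. Since $\norm P_\cH\le C_\sigma N^{p/2}$,
\[
\Bigl|\sum_{k\in S_\xi}h_\xi(y_k)U_{k,t}-\frac{\sigma_{\xi,x}'(0)}{s_0}(\Gamma x)_t\Bigr|\le\frac{e^{-L}}4.
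\]
The two slopes $\sigma_{\pm1,x}'(0)$ add up to $s_0$. Summing over $\xi$ thus gives $(\Gamma x)_t$ with error at most $e^{-L}/2$.

It remains to replace $h_\xi(y_k)$ by $\sigma(\ip{v_k}x)$. For polynomial branches the two are equal. Otherwise, by \eqref{eq:mass}, the replacement costs at most
\[
C_\sigma2^{-J}(\kappa_0+2)n'=O\bigl(mJ^{3p}(J+L)2^{-J}\bigr).
\]
Since $m\le e^L$ and $L\ge1$, this is at most $e^{-L}/2$ for large $C_3$.
\end{proof}

\subsubsection*{Approximating a deep CNN}

Write $f=f_\ell\circ\dots\circ f_1$, where $f_i(X)=\sigma(K^{(i)}*X)$ for $i<\ell$ and $f_\ell(X)=K^{(\ell)}*X$. Each $f_i$ maps $0$ to $0$ and is $\lambda\nf{K^{(i)}}$-Lipschitz for the maximum norm. The next lemma explains the numbers $\bar c_i$. Its error does not grow with the depth.

\begin{lemma}[Keeping the heaviest filters]\label{lem:heavy}
Let $f\in\cF$ and let $k\ge1$ be an integer. In each kernel keep the $\min\{k,c_i\}$ filters of largest $\ell_1$ norm, and remove the others. The resulting network $\tilde f$ satisfies $\nmax{f(X)-\tilde f(X)}\le1/k$ whenever $\nmax X\le1$.
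\end{lemma}
\begin{proof}
Let $\alpha_i=\lambda\nf{K^{(i)}}\le1$, and let $\tilde K^{(i)}$ be the new kernel. If any filter is removed, each of the filters ranked $2,\dots,k+1$ has norm at least $\nf{K^{(i)}-\tilde K^{(i)}}$. Since $\lambda\norm{K^{(i)}}_1\le1$, in all cases
\[
\lambda\nf{K^{(i)}-\tilde K^{(i)}}\le(1-\alpha_i)/k.
\]
Replace the kernels one at a time. In every intermediate network the input of layer $i$ has norm at most $\prod_{j<i}\alpha_j$, and the later layers are $1$-Lipschitz. The total change is at most $\frac1k\sum_i(1-\alpha_i)\prod_{j<i}\alpha_j$. This sum telescopes, so the change is at most $1/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $L_i=\log(3\lambda d_ic_{i-1}c_i\ell/\eps)$. Fix $i\in[\ell]$, a channel $s\in[\bar c_{i-1}]$, and a set $T\subseteq[c_i]$ of size $\bar c_i$. Consider the $n_i$ filters $k$ that the mask assigns to channel $s$. Let $v_k=V^{(i)}(\cdot,s,k)$, and let $U_k\in\R^{d_i\bar c_i}$ list the entries $U^{(i)}(o,k,t)$ with $t\in T$. By \eqref{eq:width}, Lemma~\ref{lem:block} applies with $p_i$ in place of $p$, with $m=d_i\bar c_i$, and with $L=2L_i$. The probability that it fails for some $i,s,T$ is at most
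\[
\sum_ic_{i-1}c_i^{\bar c_i}e^{-2\bar c_iL_i}\le\sum_ic_{i-1}e^{-L_i}\le\eps.
\]
Assume that it never fails. This event does not depend on the target.

Given $f\in\cF$, replace it by the network of Lemma~\ref{lem:heavy} with $k=\lceil2/\eps\rceil$. This costs at most $\eps/2$. For $\cF^*$ we skip this step. In both cases, the filters of $K^{(i)}$ now vanish outside a set $T_i$ of size $\bar c_i$. Relabelling the hidden channels of the target does not change its function, so we may assume $T_i=[\bar c_i]$ for $i<\ell$.

Fix $i$. For $s\in[\bar c_{i-1}]$, define a matrix $\Gamma_s$ with rows indexed by the pairs $(o,t)$, $t\in T_i$, and columns indexed by the offsets of $V^{(i)}$. Its column at offset $0$ has entries $K^{(i)}(o,s,t)$, and its other columns vanish. Let $S_s$ be the set given by Lemma~\ref{lem:block} for $\Gamma_s$. In the masked $V^{(i)}$ keep the filters in $\bigcup_sS_s$, and in $U^{(i)}$ keep those in $T_i$. Call the resulting kernels $\hat V^{(i)}$ and $\hat U^{(i)}$. Together they define some $g\in\cG$.

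Let $X$ be an input to layer $i$ with $\nmax X\le2$ that vanishes outside the first $\bar c_{i-1}$ channels. Under condition (c), assume also that $X\ge0$. Then each patch $x_{u,s}=(X(u-o',s))_{o'}\in\R^{p_i}$ lies in $\cX_{p_i}$. For $t\in T_i$,
\begin{align*}
\bigl(\hat U^{(i)}*\sigma(\hat V^{(i)}*X)\bigr)(u,t)&=\sum_{s\in[\bar c_{i-1}]}\ \sum_{o:\,u-o\in[D]^2}\ \sum_{k\in S_s}\sigma(\ip{v_k}{x_{u-o,s}})\,U^{(i)}(o,k,t),\\
(K^{(i)}*X)(u,t)&=\sum_{s\in[\bar c_{i-1}]}\ \sum_{o:\,u-o\in[D]^2}(\Gamma_sx_{u-o,s})_{(o,t)}.
\end{align*}
For $t\notin T_i$ both left sides vanish. Hence
\begin{equation}\label{eq:layer}
\nmax{\hat U^{(i)}*\sigma(\hat V^{(i)}*X)-K^{(i)}*X}\le d_ic_{i-1}e^{-2L_i}\le\frac\eps{2\lambda\ell}.
\end{equation}

Finally, fix a network input of maximum norm at most $1$. Let $X^{(i)}$ be the output of the first $i$ target layers, and $\hat X^{(i)}$ the output of the first $2i$ layers of $g$. Each $f_i$ is $1$-Lipschitz, so $\nmax{X^{(i)}}\le1$. We show by induction that
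\[
\nmax{\hat X^{(i)}-X^{(i)}}\le i\eps/(2\ell).
\]
This is clear for $i=0$. If it holds for $i-1$, then $\nmax{\hat X^{(i-1)}}\le2$. Moreover $\hat X^{(i-1)}$ vanishes outside the first $\bar c_{i-1}$ channels, and it is non-negative under condition (c). So \eqref{eq:layer} gives $\nmax{\hat X^{(i)}-f_i(\hat X^{(i-1)})}\le\eps/(2\ell)$, and the Lipschitz property of $f_i$ completes the step. The case $i=\ell$, together with the first error of $\eps/2$, proves the theorem.
\end{proof}

For analytic activations the same argument can dispense with the masks, at the price of a much worse dependence on the architecture.

\begin{corollary}[Filter removal alone]
Let $(\nu,\mu)$ and $\sigma$ be admissible, with $\sigma$ analytic at the origin, and fix $\ell$ and all $d_i,p_i,c_i$. There is $C'$, independent of $\eps\in(0,1/2]$, such that widths $w_i\ge C'\log^{3p_ic_{i-1}+1}(1/\eps)$ give the conclusion of Theorem~\ref{thm:main} for $\cF^*$ by filter removal alone.
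\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:block} once per layer, with $p_ic_{i-1}$ in place of $p$, with $m=d_ic_i$ and with $L=2L_i$. Now $v_k$ is a whole filter of $V^{(i)}$, and a patch includes all channels. Let $\Gamma$ have entry $K^{(i)}(o,s,t)$ in row $(o,t)$ and column $(0,s)$, and zeros elsewhere. Then \eqref{eq:layer} and the induction hold as before.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\emph{Part 1.} We count subnetworks, as \citet{Pensia20} do for unstructured pruning. Consider the kernels supported on the first $k$ filters with $\nf K\le1/k$. They define members of $\cF$ and form a ball in a normed space of dimension $d_1c_0k$. Since $D\ge\sqrt{d_1}$, the uniform distance between the maps of two kernels is $\nf{K-K'}$.

On the first $k$ output channels, $\cG$ gives at most $2^{w_1+k}$ different functions. The kernels approximated by any one of them lie in a ball of radius $2\eps$. Comparing volumes gives $2^{w_1+k}\ge(2k\eps)^{-d_1c_0k}$, and the claim follows.

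\emph{Part 2.} Let $L=\log(1/\eps)$ be large, and put $J=\lfloor L/(40\log L)\rfloor$. Then $w_1\le JL/2\le L^2$. The subnetworks are the functions $\sum_{k\in S}u_k\tanh(v_kx)$. With probability $1-O(1/L)$, for all $k\ne l$,
\[
|u_k|\le L,\qquad L^{-3}\le|v_k|\le L,\qquad|v_k\pm v_l|\ge L^{-5}.
\]
Assume these bounds, and suppose that $F(x)=\sum_{k\in S}u_k\tanh(v_kx)-x$ satisfies $|F|\le\eps$ on $[-1,1]$.

The function $F$ is analytic and bounded by $3L^3$ on the complex disc of radius $1/L$. By Cauchy's estimates, its Taylor polynomial of degree $\lfloor L\rfloor$ differs from it by at most $6L^{3-L}\le\eps$ on $[-L^{-2},L^{-2}]$. Applying Markov's polynomial inequality $j$ times on that interval, the $j$-th Taylor coefficient of $F$ has modulus at most $2\eps L^{4j}$ for $j\le L$.

The coefficient of $x^{2j+1}$ in $\tanh x$ has modulus $2(2/\pi)^{2j+2}\sum_{k\ge1}(2k-1)^{-2j-2}\ge3^{-j-1}$. As $2\eps L^{8J+4}3^{J+1}\le\sqrt\eps$, the moments $m_j=\sum_{k\in S}u_kv_k^{2j+1}$ satisfy
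\begin{equation}\label{eq:moments}
|m_0-1|\le\sqrt\eps,\qquad|m_j|\le\sqrt\eps\quad(1\le j\le J).
\end{equation}

Suppose $|S|\le J$, and write $\prod_{k\in S}(1-t/v_k^2)=\sum_jb_jt^j$. Then $b_0=1$, $\sum_jb_jm_j=0$ and $\sum_j|b_j|\le(2L^6)^J\le e^{L/5}$. So \eqref{eq:moments} gives $1\le e^{L/5}\sqrt\eps$, which is false.

Now fix $S$ with $|S|>J$. Condition on values of the $v_k$ that satisfy the bounds above, and on all the $u_k$ except $J$ of those indexed by $S$. The remaining $J$ Gaussian weights determine $(m_0,\dots,m_{J-1})$ by an affine map. By the Vandermonde formula, its determinant has modulus
\[
\prod_k|v_k|\prod_{k<l}|v_k^2-v_l^2|\ge L^{-5J^2}\ge e^{-JL/8}.
\]
The standard Gaussian density on $\R^J$ is at most $2^{-J}$. So \eqref{eq:moments} has probability at most $\eps^{J/2}e^{JL/8}=e^{-3JL/8}$. There are at most $2^{JL/2}$ sets $S$, and $2^{JL/2}e^{-3JL/8}\to0$.
\end{proof}

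\section{Limitations and future work}

Our theorems assert existence. The signs in Lemma~\ref{lem:balance} come from an averaging argument, and we give no efficient way to find them. The random network is also twice as deep as the target, as in \citet{daCunha23}.

The lower bounds concern single-layer targets and the class $\cG$. For tanh with $1\times1$ hidden kernels, they place the best exponent of $\log(1/\eps)$ between $2$ and $4$, and we do not know its value. Our constants grow at least exponentially with $p$, so the result for larger kernels is meant for fixed shapes. The replacement of $c_i$ by $\min\{c_i,\lceil2/\eps\rceil\}$ uses the entrywise normalisation that defines $\cF$. For $\cF^*$ the overhead is linear in $d_ic_i$, up to logarithms.

Some hypotheses remain. The condition $\sigma(0)=0$ excludes the logistic sigmoid and softplus. An activation that is not analytic at the origin still needs a $1\times1$ kernel in the first layer, and in every odd layer if it takes negative values. Finally, only the even layers may have discrete weights.

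\appendix
\section{Technical tools}\label{app:tools}

\subsection{Concentration inequalities}

The following facts are standard; see \citet{Vershynin18}.

\begin{lemma}[Hoeffding and Chernoff bounds]
If $Z$ is a sum of $n$ independent $\{0,1\}$-valued variables and $t>0$, then $\Pr[Z\ge\E Z+t]\le e^{-2t^2/n}$ and $\Pr[Z\le\E Z/2]\le e^{-\E Z/8}$.
\end{lemma}

\begin{lemma}\label{lem:net}
Every subset of a ball of radius $\Theta$ in $\R^M$ contains a $\delta$-net of size at most $(1+2\Theta/\delta)^M$. If a random vector $Z\in\R^M$ satisfies $\E e^{\ip\theta Z}\le e^{\kappa\norm\theta^2}$ for all $\theta$, then $\Pr[\norm Z>t]\le5^Me^{-t^2/(16\kappa)}$ for $t>0$.
\end{lemma}
\begin{proof}
For the first claim, take a maximal $\delta$-separated subset and compare volumes. For the second, $\norm Z>t$ implies $\ip uZ>t/2$ for some $u$ in a $1/2$-net of the unit sphere. Each of these events has probability at most $e^{-t^2/(16\kappa)}$.
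\end{proof}

\subsection{Convexity and polynomial inequalities}

\begin{lemma}[Pr\'ekopa--Leindler; see \citealp{Gardner02}]\label{lem:PL}
Let $F_1,F_2,F_3\colon\R^M\to[0,\infty)$ be integrable, with $\sqrt{F_1(x)F_2(y)}\le F_3((x+y)/2)$ for all $x,y$. Then $\sqrt{\int F_1\int F_2}\le\int F_3$.
\end{lemma}

\begin{lemma}[A.~Markov; \citealp{Hille37}]\label{lem:markov}
Every real polynomial $P$ of degree at most $J$ satisfies $\sup_{[-1,1]}|P'|\le J^2\sup_{[-1,1]}|P|$. Moreover, for an absolute constant $C_{\mathrm M}$ and $q\in\{2,\infty\}$,
\[
\norm{P'}_{L^q[0,1]}\le C_{\mathrm M}J^2\norm P_{L^q[0,1]}.
\]
\end{lemma}

The last inequality extends, with the same constant, to each partial derivative of a polynomial map $[0,1]^p\to\R^m$. For $q=2$, sum over the $m$ coordinates and integrate over the other variables. For $q=\infty$, fix the other variables and test against unit vectors.

\begin{lemma}[Sampling inequality]\label{lem:sampling}
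Let $P\colon\R^p\to\R^m$ be a polynomial map of degree at most $J$, and let $N\ge C_{\mathrm M}J^2$ be an integer. If $\cQ$ divides $[0,1]^p$ into cubes of side $1/N$, then
\[
\sum_{Q\in\cQ}\sup_Q\norm P^2\le(4N)^p\int_{[0,1]^p}\norm P^2.
\]
\end{lemma}
\begin{proof}
On an interval of length $1/N$, a smooth map $F$ satisfies $\sup\norm F\le N\int\norm F+\int\norm{F'}$. By the Cauchy--Schwarz inequality, $\sup\norm F^2\le2N\int(\norm F^2+N^{-2}\norm{F'}^2)$. Applying this in each variable gives
\[
\sup_Q\norm P^2\le(2N)^p\sum_{E\subseteq[p]}N^{-2|E|}\int_Q\norm{\partial_EP}^2,\qquad\partial_E=\prod_{l\in E}\partial_l.
\]
Sum over $Q$. By Lemma~\ref{lem:markov} with $q=2$, each of the $2^p$ terms of the sum over $E$ is then at most $\int_{[0,1]^p}\norm P^2$.
\end{proof}

\end{document}
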